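\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\RO}{\operatorname{RO}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\phis}{\bs\phi^{\mathrm s}}
\newcommand{\phir}{\bs\phi^{\mathrm r}}
\newcommand{\Ks}{\mathbf K^{\mathrm s}}
\newcommand{\Kr}{\mathbf K^{\mathrm r}}
\numberwithin{equation}{section}
\title{On the closed-loop Volterra method with more coefficients than observations}
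\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines what the closed-loop Volterra method estimates when its coefficients far outnumber the observations. We consider centred, rapidly mixing stationary series with finite moments, a fixed degree $p\geq3$, and a memory that grows like a suitable power of the sample size. No model for the series is assumed. With a bounded penalty, the fitted function converges to a biased predictor unless the series is uncorrelated. Its risk is the optimal Volterra risk of an explicit lower degree, multiplied by the ratio of the arithmetic to the geometric mean of the $p$-fold convolution of the spectral density. The bias cancels exactly when the model is refitted before every forecast, so the rolling-origin score converges to the same risk without this factor. Rolling-origin selection can therefore choose a predictor whose risk is an arbitrarily large multiple of the best available risk. In an open-loop system the conclusions are reversed: the fitted function is consistent and the rolling forecasts are not. We also find the limits for diverging penalties, which can restore consistency.\\
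Keywords: Volterra series; closed-loop method; kernel ridge regression; benign overfitting; spectral factorisation.\\
\textbf{MSC Classification}: 62M10, 62M20, 60B20.
\end{abstract}

\section{Introduction}
Polynomials in past observations are a classical tool for forecasting nonlinear time series. A closed-loop Volterra predictor with memory $m$ and degree $p$ is a polynomial of degree at most $p$ in $Y_{t-1},\ldots,Y_{t-m}$. It has $D_{m,p}=\binom{m+p}{p}$ coefficients. Kernel ridge regression replaces the linear system for these coefficients by a system with one equation per observation \citep{Franz}.\\[0.05in]
\citet{DMD} give conditions under which this estimator is risk consistent and rolling-origin validation attains the risk of the best candidate. In their explicit growth regimes, a series of length $T$ is fitted with at most $T^{(\log4)/10}$ coefficients. The kernel formulation, however, reduces the size of the linear system only when the coefficients outnumber the observations. We ask what the method estimates in that case, and whether the rolling-origin score still measures its risk.\\[0.05in]
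For independent observations, interpolation of noisy data can be harmless \citep{Bartlett}. The high-degree part of an inner-product kernel matrix is then close to a multiple of the identity and acts as an additional ridge penalty \citep{ElKaroui}. \citet{GMMM} and \citet{MMM} use this fact when the sample size is a power of the dimension. For covariates on a sphere, among other cases, they show that the fit converges to the projection of the regression function on low-degree polynomials. We borrow their idea of splitting the kernel into a part that is estimated and a part that regularises.\\[0.05in]
For dependent observations, \citet{NI} bound the risk of linear interpolators and note that interpolation implicitly decorrelates the data. \citet{AZP} derive sharp asymptotics for linear ridge regression with correlated samples, and show that test points near the training period give an optimistic picture of the risk. Both works assume Gaussian covariates and noise that is independent of the whole design. This excludes the closed loop, in which each response enters the next $m$ lag vectors. Such feedback is known to bias generalised least squares \citep{HansenWest}, and also ordinary least squares with many regressors \citep{MS}. In empirical finance, \citet{Nagel} observes that interpolating forecasts with persistent covariates behave like weighted averages of recent responses.\\[0.05in]
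We obtain the exact limits of the fitted function, its risk and its rolling-origin score, without Gaussianity, exogeneity or correct specification. To our knowledge, these limits have not previously been found for an overparameterised kernel autoregression. The mechanism is as follows. Overlapping lag vectors turn the high-degree part of the kernel matrix into a Toeplitz matrix. The method therefore performs generalised least squares with an incorrect error spectrum, and feedback biases the fit. The residuals of the biased fit have precisely the spectrum that was wrongly assumed. Near the end of the sample the high-degree part predicts these residuals optimally, which removes the bias from the next forecast.\\[0.05in]
For example, let $Y_t=\varphi Y_{t-1}+\varepsilon_t$ with Gaussian innovations of variance $\sigma^2$. Take $p=3$, $m=\lfloor T^{2/5}\rfloor$ and any bounded penalty. Then the risk and the rolling-origin score satisfy
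\begin{equation}\label{eq:intro}
R(\widehat f_T)\longrightarrow\frac{\sigma^2}{1-\varphi^6},\qquad
\RO_T\longrightarrow\sigma^2\qquad\text{in probability}.
\end{equation}
Section~\ref{sec:setting} describes the estimator and the spectral quantities. Section~\ref{sec:results} states the results, Section~\ref{sec:examples} evaluates them for specific models, and Section~\ref{sec:discussion} discusses their scope. The longer proofs are in the appendices.

\subsection{Notation and conventions}
Vectors and matrices are set in bold. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\ell$ for the $L^\ell$ norm, and $\preceq$ for the positive semidefinite order. The constant $C$ may change from line to line and does not depend on $T$. Limits are taken as $T\to\infty$, in probability when the quantities are random. Fitted coefficients are held fixed in population norms and risks.\\[0.05in]
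For an even continuous function $g$ on the circle, $\mathbf T_i(g)$ is the $i\times i$ Toeplitz matrix of its Fourier coefficients. Its eigenvalues lie between $\min g$ and $\max g$. The backward shift $B$ is the unitary operator on $L^2$ that replaces every time index $t$ by $t-1$.\\[0.05in]
For a deterministic $x>0$, we write $W\prec x$ if $\|W\|_\ell\leq C_{\ell,\epsilon}m^\epsilon x$ for all $\ell\geq1$ and $\epsilon>0$, uniformly in any indices of $W$. Such bounds may be added and multiplied. They are preserved by maxima over polynomially many indices.

\section{Volterra prediction of stationary series}\label{sec:setting}
\subsection{Regularised estimation}
We predict a response $Z_t$ from the lag vector $\bs X_t=(Y_{t-1},\ldots,Y_{t-m})^\top$. The closed loop is the case $Z_t=Y_t$. Allowing a general response lets us compare it with the open loop.\\[0.05in]
Let $\bs\phi(\bs x)$ be the vector of all ordered products $x_{j_1}\cdots x_{j_a}$ with $0\leq a\leq p$. The Volterra kernel is
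$$
k^{(p)}(\bs x,\bs z)=\bs\phi(\bs x)^\top\bs\phi(\bs z)=\sum_{a=0}^p(\bs x^\top\bs z)^a.
$$
Put $n=T-m$. For $1\leq i\leq n$, let $\mathbf K_i$ be the kernel matrix of $\bs X_{m+1},\ldots,\bs X_{m+i}$, with entries $K_{st}$ indexed by time. Let $\bs k_i(\bs x)$ contain the kernel evaluations of these vectors with $\bs x$, and let $\bs Z_i=(Z_{m+1},\ldots,Z_{m+i})^\top$. The estimator of \citet{DMD} at the origin $r=m+i$ is
\begin{equation}\label{eq:estimator}
\widehat f_r(\bs x)=\bs k_i(\bs x)^\top(\mathbf K_i+i\lambda\mathbf I)^{-1}\bs Z_i.
\end{equation}
We also allow $\lambda=0$, which gives the minimum-norm interpolant, and set $\widehat f_r=0$ if the matrix is singular. The population risk and the rolling-origin score are
$$
R(f)=\E\{Z_0-f(\bs X_0)\}^2,\qquad
\RO_T=\frac1{T-s_T}\sum_{r=s_T}^{T-1}\{Z_{r+1}-\widehat f_r(\bs X_{r+1})\}^2.
$$
Throughout, the first origin is deterministic and satisfies $s_T/T\to\kappa\in(0,1)$.

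\subsection{The spectrum induced by the kernel}
\begin{assumption}[Moments and dependence]\label{ass:process}
The process $\{(Y_t,Z_t):t\in\mathbb Z\}$ is strictly stationary with finite moments of all orders, $\E Y_0=0$ and $\E Y_0^2>0$. Its strong-mixing coefficients satisfy $\alpha(h)=O(h^{-c})$ for every $c>0$.
\end{assumption}

For $q\geq1$, let $\cP_q$ be the closure in $L^2$ of the polynomials of degree at most $q$ in $Y_{-1},Y_{-2},\ldots$, and let $\Pi$ be the orthogonal projection on $\cP_q$. The Volterra innovations and their variance are
\begin{equation}\label{eq:innovation}
e_0=Y_0-\Pi Y_0,\qquad e_t=B^{-t}e_0,\qquad\sigma_q^2=\E e_0^2.
\end{equation}
Thus $\sigma_q^2$ is the optimal risk for degree $q$ and unrestricted memory. Write $\gamma(h)=\E Y_0Y_h$. For $\theta\in[0,1]$ and $w>0$, define
\begin{equation}\label{eq:symbol}
G(\omega)=\sum_{h\in\mathbb Z}\gamma(h)^pe^{\mathrm ih\omega},\qquad
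g_w=\theta G+(1-\theta)w,\qquad
\bar g_w=\exp\Bigl\{\frac1{2\pi}\int_{-\pi}^{\pi}\log g_w(\omega)\,d\omega\Bigr\}.
\end{equation}

\begin{lemma}[Spectral factorisation]\label{lem:factor}
Under Assumption~\ref{ass:process}, $G$ is continuous and strictly positive, and
$$
g_w(\omega)=\bar g_w|\psi_w(e^{\mathrm i\omega})|^2,
$$
where $\psi_w$ and $A_w=1/\psi_w$ are power series with constant term one and real, absolutely summable coefficients. The operators $\psi_w(B)$ and $A_w(B)$ are bounded, are inverse to each other, and map $\cP_q$ onto itself.
\end{lemma}
\begin{proof}
The autocovariances are absolutely summable by Lemma~\ref{lem:moments}. A strongly mixing process has trivial remote past, so the centred process $\{Y_t\}$ is purely nondeterministic. By Kolmogorov's formula its spectral density is positive almost everywhere \citep[Sections~5.7--5.8]{BD}. Up to a constant, $G$ is the $p$-fold convolution of this density, and is therefore positive everywhere. By the Wiener--L\'evy theorem, the Fourier coefficients $c_j$ of $\log g_w$ are absolutely summable. Take $\psi_w(z)=\exp(\sum_{j\geq1}c_jz^j)$. The last assertion follows from $B\cP_q\subset\cP_q$.
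\end{proof}

We omit the subscript when $w=1$, and write $\psi(z)=\sum_{j\geq0}\psi^{[j]}z^j$ and $A(z)=\sum_{j\geq0}A^{[j]}z^j$. The \emph{inflation factor} is
\begin{equation}\label{eq:inflation}
\cI=\sum_{j\geq0}(\psi^{[j]})^2
=\frac{(2\pi)^{-1}\int_{-\pi}^\pi g(\omega)\,d\omega}{\exp\{(2\pi)^{-1}\int_{-\pi}^\pi\log g(\omega)\,d\omega\}}.
\end{equation}
We have $\cI\geq1$, with equality if and only if $g$ is constant. This happens exactly when $\theta=0$ or $\{Y_t\}$ is uncorrelated.

\section{Theoretical results}\label{sec:results}
We first describe the kernel matrix and the functions that the penalty admits. These descriptions give the limit of the fit. Section~\ref{subsec:rolling} then treats the rolling-origin score. Define the effective penalty $\lambda_*$ and the scale $N$ by
$$
\lambda_*=\lambda+m^p/n,\qquad N=n\lambda_*=m^p+n\lambda.
$$

\begin{assumption}[Overparameterised regime]\label{ass:regime}
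The integers $d,q\geq1$ and $p=q+2d$ are fixed. The deterministic sequences $m=m_T\to\infty$ and $\lambda=\lambda_T\geq0$ satisfy, for some $\delta\in(0,1]$ and $\theta\in[0,1]$,
$$
n\leq m^{p-\delta},\qquad m^{d-1}=o(\lambda_*),\qquad\lambda_*=o(m^d),\qquad m^p/N\to\theta.
$$
\end{assumption}

\begin{remark}[Interpretation of the regime]
The assumption implies $m^2=o(n)$ and $D_{m,p}/T\to\infty$. The limit $\theta$, which we use in \eqref{eq:symbol}, is the share of the effective penalty supplied by the kernel itself. Suppose that $\lambda$ is bounded and $T\asymp m^a$, where $a$ is not an integer and $\lceil(p+1)/2\rceil<a<p$. Then the assumption holds with $\theta=1$ and $d=\lceil p-a\rceil$. In particular, $p-1<a<p$ gives $q=p-2$.
\end{remark}

To split the features, put
\begin{equation}\label{eq:b}
b=\lceil m^{\delta/(6p+8)}\rceil,\qquad J=b^3,\qquad\text{so that}\quad J^{p+1}b\leq Cm^{\delta/2}.
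\end{equation}
Call a tuple $(j_1,\ldots,j_p)$ \emph{separated} if the residues of its entries modulo $J$ are pairwise at circular distance greater than $b$. Let $\phis$ contain the degree-$p$ coordinates of $\bs\phi$ with separated tuples. Let $\phir$ contain all remaining coordinates, of every degree. Correspondingly, $\mathbf K_i=\Ks_i+\Kr_i$, and both terms are positive semidefinite.

\begin{proposition}[Toeplitz approximation]\label{prop:toeplitz}
Under Assumptions~\ref{ass:process} and~\ref{ass:regime},
$$
\|\Ks_n-m^p\mathbf T_n(G)\|\prec m^p/b,\qquad
\|(K^{\mathrm r}_{st})_{s,t\in I}\|\prec m^p/b,
$$
uniformly over intervals $I$ of at most $4m$ consecutive times.
\end{proposition}
The proof is in Appendix~\ref{app:toeplitz}. In particular, $\mathbf K_n$ is positive definite with probability tending to one. The next result, proved in Appendix~\ref{app:degree}, explains why the degree that is estimated is $q$.

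\begin{proposition}[Effective degree]\label{prop:degree}
Under Assumptions~\ref{ass:process} and~\ref{ass:regime}, the following hold.\\[0.05in]
(i) For every $\bs\beta$, $\|\bs\beta^\top\phis(\bs X_0)\|_2^2\leq Cb^p\|\bs\beta\|^2$.\\[0.05in]
(ii) For every $\bs\beta$, $\|(1-\Pi)\bs\beta^\top\bs\phi(\bs X_0)\|_2^2\leq Cm^{d-1}\|\bs\beta\|^2$.\\[0.05in]
(iii) For every $v\in\cP_q$, there are deterministic vectors $\bs\beta_T$ with $\|\bs\beta_T^\top\phir(\bs X_0)-v\|_2\to0$ and $\lambda_*\|\bs\beta_T\|^2\to0$.
\end{proposition}

\begin{theorem}[Limit of the fitted function]\label{thm:fit}
Under Assumptions~\ref{ass:process} and~\ref{ass:regime},
$$
\|\widehat f_T(\bs X_0)-\psi(B)\Pi A(B)Z_0\|_2\longrightarrow0.
$$
\end{theorem}
Appendix~\ref{app:fit} gives the proof. The limit is an oblique projection of the response on $\cP_q$. In the closed loop its risk has a simple form.

\begin{corollary}[Risk in the closed loop]\label{cor:risk}
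Under Assumptions~\ref{ass:process} and~\ref{ass:regime} with $Z_t=Y_t$,
$$
R(\widehat f_T)\longrightarrow\cI\,\sigma_q^2.
$$
Hence the risk converges to $\sigma_q^2$ if and only if $n\lambda/m^p\to\infty$ or $\{Y_t\}$ is uncorrelated.
\end{corollary}
\begin{proof}
Since $q\geq1$ and $A_w(0)=1$, we have $A_w(B)Y_0-Y_0\in\cP_q$. Therefore
\begin{equation}\label{eq:cancel}
(1-\Pi)A_w(B)Y_0=e_0\qquad\text{for every }w>0.
\end{equation}
The limiting prediction error is $Y_0-\psi(B)\Pi A(B)Y_0=\psi(B)e_0$. For $j\geq1$ the variable $e_{-j}$ belongs to $\cP_q$, so the innovations are orthogonal. Thus $\|\psi(B)e_0\|_2^2=\cI\sigma_q^2$.
\end{proof}

For a Gaussian series, $\sigma_q^2$ is the minimum risk over all predictors. Within Assumption~\ref{ass:regime}, a correlated Gaussian series therefore admits a risk-consistent fit, but only if the penalty diverges faster than $m^p/n$.

\subsection{Rolling-origin evaluation}\label{subsec:rolling}
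The population risk concerns a lag vector that is independent of the training sample. A rolling forecast uses a lag vector that overlaps the last training vectors. The next theorem shows that this changes the limit. Put
\begin{equation}\label{eq:V}
V_w=\|(1-\Pi)A_w(B)Z_0\|_2^2.
\end{equation}

\begin{theorem}[Limit of the rolling-origin score]\label{thm:score}
Under Assumptions~\ref{ass:process} and~\ref{ass:regime},
$$
\RO_T\longrightarrow\frac1{1-\kappa}\int_\kappa^1V_w\,dw.
$$
In the closed loop, $\RO_T\to\sigma_q^2$ for every $\theta\in[0,1]$.
\end{theorem}
The proof is in Appendix~\ref{app:score}. The closed-loop statement follows from \eqref{eq:cancel}. Thus the limiting score does not distinguish the penalties that give a consistent fit from those that do not.\\[0.05in]
The cancellation requires refitting at every step. To quantify this, define for fixed $h\geq1$
$$
\RO_T^{(h)}=\frac1{T-s_T}\sum_{r=s_T}^{T-h}\{Y_{r+h}-\widehat f_r(\bs X_{r+h})\}^2.
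$$
These are still one-step forecasts from the current lag vector, but the fit omits the latest $h-1$ training pairs.

\begin{theorem}[Cost of delayed refitting]\label{thm:delay}
Suppose Assumptions~\ref{ass:process} and~\ref{ass:regime} hold with $Z_t=Y_t$ and $\theta=1$. If $\E[Y_0\mid Y_{-1},Y_{-2},\ldots]\in\cP_q$, then
$$
\RO_T^{(h)}\longrightarrow\sigma_q^2\sum_{j=0}^{h-1}(\psi^{[j]})^2.
$$
\end{theorem}
The additional condition holds for Gaussian series, and for causal invertible ARMA series with independent innovations. As $h$ increases, the limit rises from the rolling-origin value $\sigma_q^2$ to the population value $\cI\sigma_q^2$. Appendix~\ref{app:score} contains the proof. The next corollary shows that feedback causes both the bias and its cancellation.

\begin{corollary}[The open loop]\label{cor:open}
Suppose Assumptions~\ref{ass:process} and~\ref{ass:regime} hold with $\theta=1$. Let $Z_t=v(Y_{t-1},\ldots,Y_{t-m_0})+\varepsilon_t$, where $v$ is a polynomial of degree at most $q$. Assume that $\{\varepsilon_t\}$ is an i.i.d.\ sequence with mean zero and variance $\sigma^2>0$, independent of $\{Y_t\}$. Then
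$$
R(\widehat f_T)\longrightarrow\sigma^2,\qquad
\RO_T\longrightarrow\sigma^2\sum_{j\geq0}(A^{[j]})^2.
$$
The second limit exceeds $\sigma^2$ unless $\{Y_t\}$ is uncorrelated.
\end{corollary}
\begin{proof}
Write $v_0=Z_0-\varepsilon_0$. Then $A(B)v_0\in\cP_q$, and $A(B)\varepsilon_0$ is orthogonal to $\cP_q$. The limit in Theorem~\ref{thm:fit} is therefore $v_0$. Since $\theta=1$, we have $V_w=\|A(B)\varepsilon_0\|_2^2$ for all $w$.
\end{proof}

Table~\ref{tab:limits} collects the limits.

\begin{table}[ht]
\centering
\caption{Limits in the overparameterised regime.}\label{tab:limits}
\begin{tabular}{@{}llll@{}}
\toprule
System & Penalty & Population risk & Rolling-origin score\\
\midrule
Closed loop & $\theta>0$ & $\cI\sigma_q^2$ & $\sigma_q^2$\\
Closed loop & $\theta=0$ & $\sigma_q^2$ & $\sigma_q^2$\\
Open loop & $\theta=1$ & $\sigma^2$ & $\sigma^2\sum_j(A^{[j]})^2$\\
\bottomrule
\end{tabular}
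\end{table}

\section{Examples}\label{sec:examples}
\subsection{Linear and nonlinear autoregressions}
Consider the stationary Gaussian model
\begin{equation}\label{eq:ar}
Y_t=\varphi Y_{t-1}+\varepsilon_t,\qquad0<|\varphi|<1,\qquad\varepsilon_t\ \text{i.i.d.}\ N(0,\sigma^2).
\end{equation}
For $\theta=1$, the function $g$ is proportional to $|1-\varphi^pe^{\mathrm i\omega}|^{-2}$. Hence $\psi(z)=1/(1-\varphi^pz)$ and $\cI=1/(1-\varphi^{2p})$, which gives \eqref{eq:intro}. The conditional mean is $\varphi Y_{-1}$, whereas the fitted function converges to
$$
(\varphi-\varphi^p)\sum_{j\geq0}\varphi^{pj}Y_{-1-j}.
$$
For $\varphi=0.9$ and $p=3$, the limiting coefficient of the first lag is $0.171$. The limiting mean squared error is $\sigma^2$ with immediate refitting, $1.53\sigma^2$ with a delay of one observation, and $2.13\sigma^2$ on an independent series.\\[0.05in]
The results also apply to the nonlinear models $N_1$ and ESTAR of \citet{DMD}, whose regression functions are $0.5\tanh x$ and $x\exp(-2x^2)$. Their Appendix~F verifies geometric mixing, finite moments and uniqueness of the stationary law. Both functions are odd and have the sign of $x$, so $\E Y_0=0$ and $\gamma(1)>0$. Thus $\cI>1$ whenever $\theta>0$.

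\subsection{Selection of tuning parameters}
Theorem~4.18 of \citet{DMD} shows, under a growth condition on the grid, that the selected refit asymptotically attains the smallest risk among the fitted candidates. Without that condition the conclusion can fail for a grid of two candidates.

\begin{corollary}[Failure of the oracle property]\label{cor:oracle}
In model \eqref{eq:ar}, fix $\lambda_0>0$. Select $(m,p,\lambda)$ from
$$
\{(1,1,\lambda_0),\ (\lfloor T^{2/5}\rfloor,3,\lambda_0)\}
$$
by minimising the rolling-origin score. The second candidate is selected with probability tending to one. The risk of the selected refit, divided by the risk of the first refit, converges to a limit that tends to infinity as $|\varphi|\uparrow1$.
\end{corollary}
\begin{proof}
For a fixed candidate, the score and the refitted risk converge to the risk of the population ridge predictor \citep[Theorem~4.14]{DMD}. For the first candidate this risk is
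$$
Q=\sigma^2+\varphi^2\gamma(0)\lambda_0^2/\{\gamma(0)+\lambda_0\}^2>\sigma^2.
$$
The limits for the second candidate are given by \eqref{eq:intro}. Its score is therefore the smaller one with probability tending to one, and the ratio of risks converges to $\sigma^2/\{(1-\varphi^6)Q\}$. Finally, $Q\to\sigma^2$ as $|\varphi|\uparrow1$, because $\gamma(0)\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}
With more coefficients than observations, the closed-loop Volterra method has two different prediction errors. The rolling-origin score describes a forecaster who refits at every step. The population risk describes a model that is fitted once and then used later or on another realisation. Their limiting ratio is the factor \eqref{eq:inflation}, which depends on the series only through its autocovariances. A small rolling-origin score is thus insufficient evidence that the fitted Volterra polynomial describes the system.\\[0.05in]
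The results are asymptotic, and we have not examined how quickly the limits are approached. Theorems~\ref{thm:score} and~\ref{thm:delay} concern averages over origins and make no claim about a single prescribed date. We do not cover the quadratic kernel, series with nonzero mean, or the boundary cases $n\asymp m^p$ and $\lambda_*\asymp m^d$. It would also be useful to treat kernels that are normalised by the memory, for which several degrees should contribute to the Toeplitz term.

\appendix
\section*{Appendix}
Appendix~\ref{app:moments} gives two moment bounds. Appendices~\ref{app:toeplitz} and~\ref{app:degree} prove the propositions, and Appendices~\ref{app:fit} and~\ref{app:score} prove the theorems. Assumptions~\ref{ass:process} and~\ref{ass:regime} are in force throughout.

\section{Auxiliary moment bounds}\label{app:moments}
\begin{lemma}[Factorisation of moments]\label{lem:moments}
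Consider $\ell$ variables, each of the form $Y_t$ or $Z_t$, with repetitions allowed. Divide them into groups such that times in different groups differ by more than $L\geq1$. For every $c>0$, the expectation of their product differs from the product of the groupwise expectations by at most $C_{\ell,c}L^{-c}$. Moreover, for every $\ell\geq2$,
\begin{equation}\label{eq:cumulants}
\sum_{t_2,\ldots,t_\ell\in\mathbb Z}|\operatorname{cum}(Y_0,Y_{t_2},\ldots,Y_{t_\ell})|<\infty.
\end{equation}
\end{lemma}
\begin{proof}
Order the times and cut at every gap exceeding $L$. Each resulting cluster lies in one group. We use the inequality $|\operatorname{Cov}(U,V)|\leq12\alpha^{1/2}\|U\|_4\|V\|_4$ of \citet{Davydov}, where $\alpha$ is the mixing coefficient between $\sigma(U)$ and $\sigma(V)$. Applied at each cut, it shows that both expressions are within $C_{\ell,c}L^{-c}$ of the product of the clusterwise expectations.

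A joint cumulant is a polynomial in the moments, and it vanishes if the variables form two independent groups. Cutting at the largest gap therefore shows that it decays faster than every power of the range of the times. This proves \eqref{eq:cumulants}.
\end{proof}

When $L$ is at least a fixed positive power of $m$, the error in Lemma~\ref{lem:moments} remains negligible after summation over polynomially many terms.

\begin{lemma}[Lagged inner products]\label{lem:inner}
For $S\subset\{1,\ldots,m\}$, put $Q^S_{st}=\sum_{j\in S}Y_{s-j}Y_{t-j}$. Uniformly in $S$, $s$ and $t$,
$$
Q^S_{st}-|S|\gamma(s-t)\prec m^{1/2}.
$$
\end{lemma}
\begin{proof}
Expand the $2\ell$th moment of the centred sum over tuples $(j_1,\ldots,j_{2\ell})$. Link two positions if the corresponding lags differ by a number within $m^\epsilon$ of $0$ or $\pm(s-t)$. If some position is linked to no other, its centred factor makes the term negligible by Lemma~\ref{lem:moments}. Otherwise the graph of links has at most $\ell$ components. There are $O(m^{\ell+2\ell\epsilon})$ such tuples, and each contributes $O(1)$.
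\end{proof}

\section{Proof of Proposition~\ref{prop:toeplitz}}\label{app:toeplitz}
For a residue $\rho$ modulo $J$, let $S(\rho)=\{1\leq j\leq m:j\equiv\rho\}$. Then
\begin{equation}\label{eq:Ks}
K^{\mathrm s}_{st}=\sum_{(\rho_1,\ldots,\rho_p)}\prod_{a=1}^pQ^{S(\rho_a)}_{st},
\end{equation}
where the sum runs over the at most $J^p$ separated tuples of residues.

\subsection{Entries near the diagonal}
The number of separated lag tuples is $m^p\{1-O(b/J)\}$, and $J^pb^2\leq Cm^{1/2}$ by \eqref{eq:b}. Lemma~\ref{lem:inner} therefore gives, for all $s$ and $t$,
$$
K^{\mathrm s}_{st}-m^p\gamma(s-t)^p\prec m^pb^{-2}+J^pm^{p-1/2}\leq Cm^pb^{-2}.
$$
If $|s-t|>b$, then $\gamma(s-t)$ is negligible and $Q^S_{st}\prec m^{1/2}$. Since $p\geq3$, the bound improves to
$$
K^{\mathrm s}_{st}-m^p\gamma(s-t)^p\prec J^pm^{p/2}\leq Cm^{p-1}b^{-2}.
$$
Taking $S=\{1,\ldots,m\}$ gives the same two bounds for $K_{st}-m^p\gamma(s-t)^p$, and hence for $K^{\mathrm r}_{st}$. Consequently,
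\begin{equation}\label{eq:rows}
\sum_{t:|t-s|\leq4m}\bigl\{|K^{\mathrm s}_{st}-m^p\gamma(s-t)^p|+|K^{\mathrm r}_{st}|\bigr\}\prec m^p/b.
\end{equation}
The norm of a symmetric matrix is at most its largest absolute row sum. This proves the second assertion of the proposition.

\subsection{Blocks far from the diagonal}
Let $I,I'\subset\{m+1,\ldots,T\}$ be intervals at distance at least $2m$. Fix one separated tuple $(\rho_1,\ldots,\rho_p)$. Restrict $s\in I$ to one residue class modulo $J$, and likewise $t\in I'$. Let $\mathbf M$ have entries $M_{st}=\prod_aQ^{S(\rho_a)}_{st}$. We claim that
\begin{equation}\label{eq:trace}
\E\tr(\mathbf M\mathbf M^\top)^\ell\leq C_\ell\,n(nm^p)^\ell\qquad\text{for every integer }\ell\geq1.
\end{equation}
The trace is a sum over closed walks of $2\ell$ steps that alternate between rows and columns. Let step $i$ join the row $s_i$ and the column $t_i$, and put $h_i=s_i-t_i$. Expanding the entries gives terms
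$$
\E\prod_{i=1}^{2\ell}\prod_{a=1}^pY_{s_i-j_{ia}}Y_{t_i-j_{ia}},\qquad j_{ia}\in S(\rho_a).
$$
Call $s_i-j_{ia}$ a row time of colour $a$, and $t_i-j_{ia}$ a column time of colour $a$. A row time and a column time differ by more than $m$. Two row times of different colours differ by more than $b$, by separation. Two row times of the same colour are congruent modulo $J$. The same holds for column times. Hence equal times have the same side and colour, and distinct times differ by more than $b$. By Lemma~\ref{lem:moments} and $\E Y_0=0$, terms in which some time occurs only once are negligible. Every other term is $O(1)$, and we count these terms.

For each colour $a$, form a bipartite multigraph on the distinct times of that colour, in which edge $i$ joins $s_i-j_{ia}$ to $t_i-j_{ia}$. Every vertex has degree at least two. Each component thus has at least two edges and contains a cycle, possibly a double edge. The incidence pattern of the graph is a pair of partitions of $\{1,\ldots,2\ell\}$, so there are $O(1)$ patterns. Fix the patterns of all $p$ graphs, and let $\nu\leq\ell$ be the largest number of components among them.

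In a graph with $\nu$ components, choose one cycle in each component. The endpoints of edge $i$ differ by $h_i$, so the alternating sum of the $h_i$ along each cycle is zero. These $\nu$ equations involve disjoint sets of indices. A walk is determined by its starting point and $h_1,\ldots,h_{2\ell}$, so at most $n(2n)^{2\ell-\nu}$ walks are compatible with the patterns. Given the walk, one lag in a component determines all lags in that component. This leaves at most $m^{p\nu}$ choices of lags. Since $n\leq m^p$, the number of terms is at most
$$
Cn^{2\ell+1}(m^p/n)^\nu\leq Cn(nm^p)^\ell,
$$
which proves \eqref{eq:trace}.

As $\ell$ is arbitrary, $\|\mathbf M\|\prec(nm^p)^{1/2}\leq m^{p-\delta/2}$. Assembling the $J\times J$ array of residue classes costs a factor $J$, and the sum in \eqref{eq:Ks} costs a factor $J^p$. By \eqref{eq:b},
\begin{equation}\label{eq:far}
\|(K^{\mathrm s}_{st})_{s\in I,\,t\in I'}\|\prec J^{p+1}m^{p-\delta/2}\leq Cm^p/b.
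\end{equation}

\subsection{Combining the bounds}
At level $j\geq0$, divide the times into consecutive blocks of length $2^{j+1}m$, the last of which may be shorter. Pairs $(s,t)$ in equal or adjacent blocks of level zero contribute a matrix whose norm is controlled by \eqref{eq:rows}. On all other pairs, $m^p\gamma(s-t)^p$ is negligible.

Each of these other pairs has a last level at which its two blocks are neither equal nor adjacent. At that level the block numbers differ by $\pm2$ or $\pm3$. For a fixed level and difference, the resulting rectangles have disjoint rows and disjoint columns, and each satisfies \eqref{eq:far}. The matrix formed by these rectangles has norm equal to the largest of their norms. Summing over the $O(\log n)$ levels and differences proves the first assertion.\qed

\section{Proof of Proposition~\ref{prop:degree}}\label{app:degree}
For a tuple $\bs j$, write $Y^{\bs j}=\prod_aY_{-j_a}$.\\[0.05in]
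(i) Let $\bs j$ and $\bs j'$ be separated. By Lemma~\ref{lem:moments}, $\E Y^{\bs j}Y^{\bs j'}$ is negligible unless every entry of $\bs j'$ is within $b$ of an entry of $\bs j$. The second-moment matrix of $\phis(\bs X_0)$ therefore has absolute row sums $O(b^p)$.\\[0.05in]
(ii) We use two standard properties of Wick products \citep{GS}. The Wick product ${:}Y^{\bs j}{:}$ of a tuple of length $a$ is a polynomial of degree at most $a$, and
$$
Y^{\bs j}=\sum_{S\subset\{1,\ldots,a\}}{:}Y^{\bs j_S}{:}\ \E Y^{\bs j_{S^c}}.
$$
In addition, $\E({:}Y^{\bs j}{:}\ {:}Y^{\bs j'}{:})$ is the sum, over partitions of the positions in which every block meets both tuples, of the product of the block cumulants.

By the second property and \eqref{eq:cumulants}, the second-moment matrix of the Wick products of any fixed length has bounded absolute row sums. Its norm is therefore bounded. The moment--cumulant formula has no singleton blocks because $\E Y_0=0$, so \eqref{eq:cumulants} also gives
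$$
\sum_{\bs j\in\{1,\ldots,m\}^a}(\E Y^{\bs j})^2\leq Cm^{\lfloor a/2\rfloor}.
$$
Now $\bs\beta^\top\bs\phi(\bs X_0)$ is a sum, over $a\leq p$ and $S\subset\{1,\ldots,a\}$, of the terms
$$
\sum_{\bs j_S}{:}Y^{\bs j_S}{:}\sum_{\bs j_{S^c}}\beta_{\bs j}\,\E Y^{\bs j_{S^c}}.
$$
A term with $|S|\leq q$ belongs to $\cP_q$. For every other term, $|S^c|\leq2d-1$. The two preceding bounds and the Cauchy--Schwarz inequality show that its squared norm is at most $Cm^{d-1}\|\bs\beta\|^2$.\\[0.05in]
(iii) By a diagonal argument, it suffices to treat a fixed polynomial $v$ of degree at most $q$ in finitely many lags. Put
$$
v_T(\bs x)=v(\bs x)\Bigl\{\frac1{m\gamma(0)}\sum_{j=1}^mx_j^2\Bigr\}^d.
$$
Lemma~\ref{lem:inner} gives $\|v_T(\bs X_0)-v(\bs X_0)\|_2\to0$. The polynomial $v_T$ has degree at most $q+2d=p$. It is a sum of $O(m^d)$ distinct ordered products with coefficients $O(m^{-d})$. Each product has a repeated lag and thus belongs to $\phir$. Hence $\lambda_*\|\bs\beta_T\|^2=O(\lambda_*m^{-d})\to0$.\qed

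\section{Proof of the limit of the fitted function}\label{app:fit}
Fix $u\in(0,1]$ and $w>0$. Put $i=\lfloor un\rfloor$ and $\mathbf S=N^{-1}(\Ks_i+wn\lambda\mathbf I)$. Proposition~\ref{prop:toeplitz} gives
\begin{equation}\label{eq:S}
\|\mathbf S-\mathbf T_i(g_w)\|\longrightarrow0,
\end{equation}
uniformly in $i\leq n$ and in $w$ on compact sets. For a coefficient vector $\bs\beta$, define $U_t=Z_t-\bs\beta^\top\phir(\bs X_t)$ and $\bs U=(U_{m+1},\ldots,U_{m+i})^\top$.

\subsection{A uniform limit for the generalised least-squares criterion}
\begin{lemma}\label{lem:gls}
With the preceding notation,
$$
\sup_{\bs\beta}
\frac{\bigl|n^{-1}\bs U^\top\mathbf S^{-1}\bs U-u\,\bar g_w^{-1}\|A_w(B)U_0\|_2^2\bigr|}
{1+\|U_0\|_2^2+\lambda_*\|\bs\beta\|^2}\longrightarrow0.
$$
\end{lemma}
\begin{proof}
Define
$$
\bs\xi_t=\begin{pmatrix}Z_t\\\lambda_*^{-1/2}\phir(\bs X_t)\end{pmatrix},\qquad
\bs\zeta_t=(\mathbf I+\E\bs\xi_0\bs\xi_0^\top)^{-1/2}\bs\xi_t.
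$$
Then $U_t=\bs c^\top\bs\zeta_t$ for a vector $\bs c$ whose squared norm is the denominator in the lemma. It suffices to bound the numerator uniformly over all processes $U_t=\bs c^\top\bs\zeta_t$ with $\|\bs c\|=1$. We have $\E\bs\zeta_0\bs\zeta_0^\top\preceq\mathbf I$. For an interval $I$ of length at most $4m$, Proposition~\ref{prop:toeplitz} gives
\begin{equation}\label{eq:block}
\frac1n\Bigl\|\sum_{t\in I}\bs\zeta_t\bs\zeta_t^\top\Bigr\|
\leq\frac1n\sum_{t\in I}Z_t^2+\frac1N\|(K^{\mathrm r}_{st})_{s,t\in I}\|\prec\frac1b.
\end{equation}

\emph{Sample autocovariances.} We adapt the argument of \citet{Rudelson} to blocks. Fix $h\geq0$ and a sign, and put $\bs\chi_t=\bs\zeta_t\pm\bs\zeta_{t-h}$. Divide $\{m+h+1,\ldots,m+i\}$ into consecutive blocks of length $2m$, the last of which may be shorter. Let $\mathbf W_j$ be the sum of $n^{-1}\bs\chi_t\bs\chi_t^\top$ over block $j$. Then $\max_j\|\mathbf W_j\|\prec1/b$ by \eqref{eq:block}, and $\|\sum_j\E\mathbf W_j\|\leq4$.

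Restrict $j$ to one parity. The matrices then depend on sets of times more than $m-h$ apart. The quantity $\tr\{\sum_j(\mathbf W_j-\E\mathbf W_j)\}^{2\ell}$ is a sum of polynomially many monomials of bounded degree, with polynomially bounded coefficients. By Lemma~\ref{lem:moments}, its expectation changes by $o(1)$ when the $\mathbf W_j$ are replaced by independent copies. Denote the expectation for independent copies by $\Delta^{2\ell}$.

For deterministic symmetric matrices $\mathbf H_j$ and independent random signs $\epsilon_j$, the inequality of \citet{LP} states that
$$
\E\tr\Bigl(\sum_j\epsilon_j\mathbf H_j\Bigr)^{2\ell}\leq C_\ell\tr\Bigl(\sum_j\mathbf H_j^2\Bigr)^\ell.
$$
Our matrices have dimension $O(m^p)$ and satisfy $\sum_j\mathbf W_j^2\preceq(\max_j\|\mathbf W_j\|)\sum_j\mathbf W_j$. Symmetrisation and the Cauchy--Schwarz inequality therefore yield
$$
\Delta^2\leq C_\ell\,m^{p/\ell}\,\bigl\|\max_j\|\mathbf W_j\|\bigr\|_{2\ell}\,(4+\Delta).
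$$
For a sufficiently large fixed $\ell$, the coefficient of $4+\Delta$ tends to zero, and so $\Delta\to0$. Adding the two parities and subtracting the results for the two signs, we obtain
\begin{equation}\label{eq:acov}
\sup_{\|\bs c\|=1}\Bigl|\frac1n\sum_{t=m+h+1}^{m+i}U_tU_{t-h}-u\,\E U_0U_h\Bigr|\longrightarrow0.
\end{equation}

\emph{The inverse matrix.} All remainders below are uniform in $\bs c$. By \eqref{eq:acov} and \eqref{eq:block}, $n^{-1}\|\bs U\|^2\leq1+o_p(1)$ and $\max_tU_t^2=o_p(n)$. By \eqref{eq:S}, we may replace $\mathbf S^{-1}$ by $\mathbf T_i(g_w)^{-1}$.

Given $\epsilon\in(0,1)$, choose an even trigonometric polynomial $P$, of degree $L$ say, with $|P-1/g_w|\leq\epsilon$. If the first and last $L$ coordinates of $\bs x$ vanish, then $\mathbf T_i(g_w)\mathbf T_i(P)\bs x=\mathbf T_i(g_wP)\bs x$. Hence
$$
\|\mathbf T_i(P)\bs x-\mathbf T_i(g_w)^{-1}\bs x\|\leq C\epsilon\|\bs x\|.
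$$
Setting those coordinates of $\bs U$ to zero changes it by $o_p(n^{1/2})$. Thus, up to errors bounded by $C\epsilon+o_p(1)$,
$$
n^{-1}\bs U^\top\mathbf S^{-1}\bs U,\qquad
n^{-1}\bs U^\top\mathbf T_i(P)\bs U,\qquad
u\int P\,d\mu_U,\qquad u\int g_w^{-1}\,d\mu_U
$$
are equal. Here $\mu_U$ is the measure with Fourier coefficients $\E U_0U_h$, whose mass is at most one, and the middle step uses \eqref{eq:acov}. The last expression equals $u\,\bar g_w^{-1}\|A_w(B)U_0\|_2^2$. Let $\epsilon\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fit}}
We work on the event that $\Ks_n$ is positive definite. Along with the theorem, we prove
\begin{equation}\label{eq:F}
F_T(u,w):=\lambda_*\bs Z_i^\top(\mathbf K_i+wn\lambda\mathbf I)^{-1}\bs Z_i
\longrightarrow uH(w),\qquad H(w)=V_w/\bar g_w.
\end{equation}
Let $\mathbf\Phi^{\mathrm s}$ and $\mathbf\Phi^{\mathrm r}$ be the two feature matrices for the first $i$ pairs. Put
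$$
\bs a=(\mathbf K_i+wn\lambda\mathbf I)^{-1}\bs Z_i,\qquad
\widehat{\bs\beta}_{\mathrm s}=(\mathbf\Phi^{\mathrm s})^\top\bs a,\qquad
\widehat{\bs\beta}_{\mathrm r}=(\mathbf\Phi^{\mathrm r})^\top\bs a.
$$
For $u=w=1$, we have $\widehat f_T=\widehat{\bs\beta}_{\mathrm s}^\top\phis+\widehat{\bs\beta}_{\mathrm r}^\top\phir$. Consider the criteria
$$
\mathcal L(\bs\beta)=n^{-1}\bs U^\top\mathbf S^{-1}\bs U+\lambda_*\|\bs\beta\|^2,\qquad
\overline{\mathcal L}(\bs\beta)=u\,\bar g_w^{-1}\|A_w(B)U_0\|_2^2+\lambda_*\|\bs\beta\|^2.
$$
At $\bs\beta=\widehat{\bs\beta}_{\mathrm r}$ we have $\bs U=N\mathbf S\bs a$, so the gradient of $\mathcal L$ vanishes. Substitution gives
\begin{equation}\label{eq:min}
\min\mathcal L=\mathcal L(\widehat{\bs\beta}_{\mathrm r})=F_T(u,w)
\geq\lambda_*\bs a^\top\mathbf K_i\bs a
=\lambda_*\bigl(\|\widehat{\bs\beta}_{\mathrm s}\|^2+\|\widehat{\bs\beta}_{\mathrm r}\|^2\bigr).
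\end{equation}
Since $A_w(B)$ has a bounded inverse, Lemma~\ref{lem:gls} gives $|\mathcal L-\overline{\mathcal L}|\leq o_p(1)(1+\overline{\mathcal L})$, uniformly in $\bs\beta$.

Put $v_w=\psi_w(B)\Pi A_w(B)Z_0\in\cP_q$. For every $v\in\cP_q$, orthogonality gives
\begin{equation}\label{eq:pythagoras}
\|A_w(B)(Z_0-v)\|_2^2=V_w+\|A_w(B)(v_w-v)\|_2^2.
\end{equation}
Evaluate $\mathcal L$ at the vectors supplied by Proposition~\ref{prop:degree}(iii) for $v_w$. This yields
\begin{equation}\label{eq:upper}
F_T(u,w)\leq uH(w)+o_p(1).
\end{equation}
Consequently, $\overline{\mathcal L}(\widehat{\bs\beta}_{\mathrm r})=F_T(u,w)+o_p(1)$. By \eqref{eq:min}, both fitted coefficient vectors have squared norm $O_p(1/\lambda_*)$.

Let $\widehat v=\Pi\,\widehat{\bs\beta}_{\mathrm r}^\top\phir(\bs X_0)$. We have $m^{d-1}=o(\lambda_*)$ by assumption, and $b^p=o(\lambda_*)$ because $\lambda_*\geq m^\delta$. Parts (i) and (ii) of Proposition~\ref{prop:degree} therefore give
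\begin{equation}\label{eq:small}
\|\widehat{\bs\beta}_{\mathrm s}^\top\phis(\bs X_0)\|_2\to0,\qquad
\|\widehat{\bs\beta}_{\mathrm r}^\top\phir(\bs X_0)-\widehat v\|_2\to0.
\end{equation}
Dropping the penalty in $\overline{\mathcal L}(\widehat{\bs\beta}_{\mathrm r})$ and using \eqref{eq:pythagoras}, we obtain
$$
F_T(u,w)\geq uH(w)+u\,\bar g_w^{-1}\|A_w(B)(v_w-\widehat v)\|_2^2-o_p(1).
$$
Together with \eqref{eq:upper}, this proves \eqref{eq:F} and $\|\widehat v-v_w\|_2\to0$. Taking $u=w=1$ and using \eqref{eq:small} proves the theorem.\qed

\section{Proofs of the rolling-origin results}\label{app:score}
We express the sum of squared forecast errors through increments of $F_T$. For a constant diagonal term, this is the prediction-error decomposition of a quadratic form; \citet{ZK} state it for kernel ridge regression. In \eqref{eq:estimator} the diagonal term changes with the origin, which adds a correction.

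\subsection{Schur complements}
\begin{lemma}\label{lem:schur}
Fix $h\geq1$. Let $\mathbf D_i$ be the $h\times h$ Schur complement of $\mathbf K_i+i\lambda\mathbf I$ in $\mathbf K_{i+h}+i\lambda\mathbf I$. Let $\mathbf\Psi_w$ be the lower triangular $h\times h$ Toeplitz matrix formed from the coefficients of $\psi_w$. Then
$$
\max_{\kappa n/2\leq i\leq n-h}\|N^{-1}\mathbf D_i-\bar g_{i/n}\mathbf\Psi_{i/n}\mathbf\Psi_{i/n}^\top\|\longrightarrow0.
$$
\end{lemma}
\begin{proof}
Let $\mathbf C_L(w)$ be the Schur complement of $\mathbf T_L(g_w)$ in $\mathbf T_{L+h}(g_w)$. It is the error covariance for linear prediction of $h$ consecutive values from the preceding $L$ values of a process with spectral density $g_w/(2\pi)$. By Lemma~\ref{lem:factor}, it decreases to $\bar g_w\mathbf\Psi_w\mathbf\Psi_w^\top$ as $L\to\infty$. All these matrices are continuous in $w$, so Dini's theorem makes the convergence uniform on $[\kappa/2,1]$.

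The number $\bs x^\top\mathbf D_i\bs x$ is the minimum of $\bs c^\top(\mathbf K_{i+h}+i\lambda\mathbf I)\bs c$ over vectors $\bs c$ whose last $h$ coordinates equal $\bs x$. For a lower bound, discard $\Kr_{i+h}$. For an upper bound, restrict $\bs c$ to the last $m+h$ coordinates, where Proposition~\ref{prop:toeplitz} makes $\Kr_{i+h}$ negligible. By \eqref{eq:S}, uniformly in $i$,
$$
\{1-o_p(1)\}\mathbf C_i(i/n)\preceq N^{-1}\mathbf D_i\preceq\{1+o_p(1)\}\mathbf C_m(i/n).
$$
Both bounds have the asserted limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}}
Write $\widehat e_{r+1}=Z_{r+1}-\widehat f_r(\bs X_{r+1})$ and $u_i=i/n$. The formula for the inverse of a block matrix and Lemma~\ref{lem:schur} with $h=1$ give, uniformly in $\kappa n/2\leq i<n$,
\begin{equation}\label{eq:increment}
F_T(u_{i+1},u_i)-F_T(u_i,u_i)=\frac{\lambda_*\widehat e_{m+i+1}^{\,2}}{\mathbf D_i}
=\{1+o_p(1)\}\frac{\widehat e_{m+i+1}^{\,2}}{n\,\bar g_{u_i}}.
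\end{equation}
The same formula shows that $F_T(u,w)$ is nondecreasing in $u$. It is convex and nonincreasing in $w$. Thus $H$ is convex and continuous, and the convergence in \eqref{eq:F} is uniform on compact subsets of $(0,1]\times(0,\infty)$.

Let $i_1/n\to x_1$ and $i_2/n\to x_2$, where $i_2\leq n$ and $\kappa\leq x_1<x_2\leq1$. The sum of the left-hand side of \eqref{eq:increment} over $i_1\leq i<i_2$ is
\begin{equation}\label{eq:telescope}
F_T(u_{i_2},u_{i_2})-F_T(u_{i_1},u_{i_1})
+\sum_{i=i_1+1}^{i_2}\{F_T(u_i,u_i-1/n)-F_T(u_i,u_i)\}.
\end{equation}
Fix $0<\epsilon<\kappa/2$. For large $n$, convexity places the $i$th summand between
$$
\frac{F_T(u_i,u_i)-F_T(u_i,u_i+\epsilon)}{n\epsilon}\qquad\text{and}\qquad
\frac{F_T(u_i,u_i-\epsilon)-F_T(u_i,u_i)}{n\epsilon}.
$$
Let $T\to\infty$ and then $\epsilon\downarrow0$. Since $H$ is locally Lipschitz, the sum in \eqref{eq:telescope} converges to $-\int_{x_1}^{x_2}wH'(w)\,dw$. Integration by parts shows that the whole of \eqref{eq:telescope} converges to $\int_{x_1}^{x_2}H(w)\,dw$. Hence
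$$
\frac1n\sum_{i_1\leq i<i_2}\frac{\widehat e_{m+i+1}^{\,2}}{\bar g_{u_i}}\longrightarrow\int_{x_1}^{x_2}\frac{V_w}{\bar g_w}\,dw.
$$
The function $w\mapsto\bar g_w$ is positive and continuous. Applying this limit on the intervals of a fine partition of $[\kappa,1]$ gives
$$
\frac1n\sum_{t=s_T+1}^T\widehat e_t^{\,2}\longrightarrow\int_\kappa^1V_w\,dw.
$$
Since $(T-s_T)/n\to1-\kappa$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:delay}}
Under the additional condition, $\{e_t\}$ is a martingale difference sequence with finite moments of all orders. The variable $\Delta_t=\widehat e_t-e_t$ is a function of the past. Sums over $t$ below run from $s_T+1$ to $T$. Theorem~\ref{thm:score} and the ergodic theorem give
\begin{equation}\label{eq:energy}
\frac1n\sum_t\Delta_t^2=O_p(1),\qquad
\frac1n\sum_t\Delta_t^2+\frac2n\sum_te_t\Delta_t\longrightarrow0.
\end{equation}
For $M>0$, put $\widetilde\Delta_t=\Delta_t$ if $\sum_{s_T<s\leq t}\Delta_s^2\leq Mn$, and $\widetilde\Delta_t=0$ otherwise. This sequence is predictable. The $L^1$ martingale inequality of \citet{Davis} yields
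$$
\E\Bigl|\sum_te_t\widetilde\Delta_t\Bigr|
\leq C\,\E\Bigl(\sum_te_t^2\widetilde\Delta_t^2\Bigr)^{1/2}
\leq C(Mn)^{1/2}\,\E\max_t|e_t|=o(n).
$$
For large $M$, the two sequences agree with probability arbitrarily close to one. Thus $n^{-1}\sum_te_t\Delta_t\to0$, and \eqref{eq:energy} gives
\begin{equation}\label{eq:innov}
\frac1n\sum_t(\widehat e_t-e_t)^2\longrightarrow0.
\end{equation}

Fix an origin $r=m+i$. Write $\mathbf D_i=\mathbf L_i\mathbf E_i\mathbf L_i^\top$, where $\mathbf L_i$ is unit lower triangular and $\mathbf E_i$ is diagonal. Since $\theta=1$, Lemma~\ref{lem:schur} gives $\mathbf L_i\to\mathbf\Psi_1$ uniformly in $i$. Successive block elimination in $\mathbf K_{i+h}+i\lambda\mathbf I$ shows that
$$
\bigl(Y_{r+a}-\widehat f_r(\bs X_{r+a})\bigr)_{a=1}^h=\mathbf L_i\,(\widetilde e_{r,a})_{a=1}^h.
$$
Here $\widetilde e_{r,a}$ is the one-step error at time $r+a$, computed from the first $j=i+a-1$ pairs with the diagonal term $i\lambda$ in place of $j\lambda$. The resolvent identity gives
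$$
|\widetilde e_{r,a}-\widehat e_{r+a}|
\leq h\lambda\,\|(\mathbf K_j+i\lambda\mathbf I)^{-1}\bs k_j(\bs X_{r+a})\|\,
\|(\mathbf K_j+j\lambda\mathbf I)^{-1}\bs Z_j\|.
$$
By \eqref{eq:S}, both inverse matrices have norm $O_p(1/N)$, uniformly in the origin. Positive semidefiniteness of $\mathbf K_{j+1}$ gives
$$
\bs k_j(\bs X_{r+a})^\top(\mathbf K_j+i\lambda\mathbf I)^{-1}\bs k_j(\bs X_{r+a})\leq\max_tK_{tt}=O_p(m^p).
$$
The first norm in the resolvent bound is therefore $O_p(1)$, and the second is $O_p(n^{1/2}/N)$. Since $n\lambda\leq N$, we obtain $\max_{r,a}|\widetilde e_{r,a}-\widehat e_{r+a}|\to0$.

Together with \eqref{eq:innov}, this shows that
$$
\frac1n\sum_{r=s_T}^{T-h}\Bigl\{Y_{r+h}-\widehat f_r(\bs X_{r+h})-\sum_{j=0}^{h-1}\psi^{[j]}e_{r+h-j}\Bigr\}^2\longrightarrow0.
$$
The ergodic theorem and the orthogonality of the innovations complete the proof.\qed

\end{document}
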